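# A SHORT PROOF OF LOEWEN'S PROXIMAL SUBGRADIENT FORMULA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a reflexive Banach space whose norm is locally uniformly convex and Fréchet differentiable away from the origin. Loewen showed that Clarke's generalized gradient of a lower semicontinuous function on $X$ can be recovered from the proximal subgradients belonging to that norm. The crux is to approximate a horizontal proximal normal to the epigraph by nonhorizontal ones. We read the approximating normals directly off nearest points to a sheared cylinder over the epigraph. The same lemma yields the proximal normal formula in these spaces. Apart from textbook facts, the only result we quote is Lau's nearest point theorem, which the original proof also uses.

The proximal subgradient formula reduces questions about generalized gradients to questions about nearest points. It is due to Rockafellar [12] in finite dimensions, and to Loewen [9] in reflexive spaces with a Fréchet differentiable, locally uniformly convex norm. Its starting point is the proximal normal formula of Clarke [3], extended to infinite dimensions by Borwein and Strojwas [2] (see also [1]). When that formula is applied to an epigraph, some of the normals may be horizontal, and these correspond to no subgradient. The difficulty is to show that they can be discarded. This note does so with one minimization and its first-order condition.

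Section 1 fixes notation and compares the argument with earlier ones. Section 2 proves Loewen's approximation theorem and his formula [9, Theorems 2.4 and 2.6] under their original hypotheses.

## 1. Introduction.

DEFINITION 1.1. *For a nonempty closed subset $C$ of a real Banach space $X$, put*
$$d_C(y)=\inf_{p\in C}\|y-p\|,\qquad \pi_C(y)=\{p\in C:\|y-p\|=d_C(y)\}.$$
*Clarke's tangent cone $T_C(c)$ at $c\in C$ consists of those $h\in X$ for which $d_C(c_i+\tau_ih)/\tau_i\to0$ whenever $c_i\to c$ in $C$ and $\tau_i\to0^+$. Clarke's normal cone is its polar,*
$$N_C(c)=\{\zeta\in X^*:\langle\zeta,h\rangle\le0\ \text{ for all }h\in T_C(c)\}.$$

Suppose $V:X\to\mathbf R\cup\{\pm\infty\}$ is lower semicontinuous, so that its epigraph $E=\{(x,r)\in X\times\mathbf R:r\ge V(x)\}$ is closed. At a point $x$ where $V$ is finite, the generalized gradient and the asymptotic generalized gradient [4] are
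$$\partial V(x)=\{\zeta:(\zeta,-1)\in N_E(x,V(x))\},\qquad \partial^\infty V(x)=\{\zeta:(\zeta,0)\in N_E(x,V(x))\}.\tag{1.1}$$

Write $e=(0,1)\in X\times\mathbf R$. To describe the proofs, suppose that $V(0)=0$ and that the origin is a nearest point of $E$ to a horizontal vector $2u\ne0$. One seeks a point close to $u$ that lies strictly lower than one of its nearest points in $E$.

Loewen [9] studies the function $t\mapsto d_E(u-te)$. A lemma on nearly tangent balls shows that its values for small $t>0$ exceed its value at $0$. He then supposes that all perpendiculars from a small cylinder are horizontal. Lau's theorem and a limiting argument turn this into a differential inequality, whose integration gives a contradiction. Another use of the lemma locates the resulting perpendicular.

Radulescu and Clarke [11] gave a simple proof in Hilbert space; see also the problems in [6, Chapter 1]. As we recall that argument, it too establishes the increase of $d_E$, and then uses the proximal calculus of Hilbert space to find a suitable subgradient of $d_E$ and convert it into a normal. There is also a version for Fréchet normals in Asplund spaces [10, Chapter 2], but Fréchet normals need not be proximal.

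Here we make no study of $d_E$. Instead we minimize
$$\|u-te-p\|^2+\delta^2(a-t)^2\tag{1.2}$$
jointly over $p\in E$ and $t\in[0,1]$, where $2<a<3$ and $\delta$ is small. The second term pulls the point $u-te$ gently downward. At a minimizer with $t<1$ the first term must resist this pull, and it can do so only if the perpendicular has a downward component. Moreover, (1.2) is itself a squared distance in a space with one more dimension, so Lau's theorem supplies a minimizer after an arbitrarily small change of $(u,a)$. We thus need no strict increase of $d_E$, no differential inequality, and no subdifferential calculus.

Several ingredients are borrowed. The use of Lau's theorem comes from [9], as does the idea of halving the perpendicular so that local uniform convexity forces convergence. Treating the position on a segment as an extra, penalized variable is familiar from proofs of mean value inequalities such as [5]. The convex hull computation in Theorem 2.6 is Rockafellar's [13]. Our contribution is to obtain the mean value step and the nearest point together, in Lemma 2.3.

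## 2. The proximal subgradient formula.

From now on $X$ is reflexive, and its norm $n(\cdot)=\|\cdot\|$ is locally uniformly convex and Fréchet differentiable away from $0$. We recall two standard facts about such norms [7, Chapters I and II].

First, the derivative $J:X\to X^*$ of $\frac12\|\cdot\|^2$ is norm-to-norm continuous. It is given by $J0=0$ and $Jv=\|v\|\nabla n(v)$ for $v\neq 0$. Thus $J$ is positively homogeneous and $\|Jv\|_*=\|v\|$.

Second, local uniform convexity means that $v_i\to u$ whenever the nonnegative quantity $2\|u\|^2+2\|v_i\|^2-\|u+v_i\|^2$ tends to $0$. In particular,
$$\limsup\|v_i\|\le\|u\|\ \text{ and }\ \liminf\|u+v_i\|\ge2\|u\|\quad\Longrightarrow\quad v_i\to u.\tag{2.1}$$

We give $X\times\mathbf R$ the norm $(\|x\|^2+r^2)^{1/2}$. It again satisfies the standing hypotheses, with $J(x,r)=(Jx,r)$, so every statement about $X$ applies to it. By reflexivity, the norm and weak* closures of a convex subset of the dual coincide.

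The theorem of Lau [8] states: *in a reflexive Banach space with locally uniformly convex norm, the points that have a nearest point in a given nonempty closed set are dense.*

DEFINITION 2.1. *Let $C\subset X$ be closed and $c\in C$. The cones of proximal normals and of limiting proximal normals to $C$ at $c$ are*
$$PN_C(c)=\{\lambda Jv:\lambda>0,\ v\in X,\ c\in\pi_C(c+v)\},$$
$$\hat N_C(c)=\{w^*\text{-}\lim\zeta_i:\zeta_i\in PN_C(c_i),\ c_i\in C,\ c_i\to c\}.$$

These are the cones used in [9]. Both contain $0$, since $v=0$ is allowed.

THEOREM 2.2 (Borwein and Strojwas [2]). *If $C\subset X$ is closed and $c\in C$, then $N_C(c)=\overline{\mathrm{co}}\,\hat N_C(c)$.*

This theorem is quoted without proof in [9]. It also follows quickly from our one lemma, as we show at the end of the section.

LEMMA 2.3. *Let $C\subset X$ be nonempty and closed, let $u,h\in X$, and let $\delta>0$. There are $y\in X$, $t\in[0,1]$ and $p\in\pi_C(y+th)$ such that, with $v=y+th-p$,*

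(a) *$\|y-u\|<\delta$ and $\|v\|\le d_C(u)+4\delta$;*

(b) *if $t<1$, then $\langle Jv,h\rangle\ge\delta^2$.*

PROOF. The sheared cylinder
$$F=\{(p-th,\ \delta t):p\in C,\ 0\le t\le1\}$$
is closed, being the image of $C\times[0,1]$ under a linear homeomorphism of $X\times\mathbf R$. By Lau's theorem, some point $(y,\delta a)$ with $\|y-u\|<\delta$ and $2<a<3$ has a nearest point in $F$. In other words,
$$\|y+th-p\|^2+\delta^2(a-t)^2\tag{2.2}$$
has a minimizer $(p,t)$ in $C\times[0,1]$.

Minimality in $p$ gives $p\in\pi_C(y+th)$. Comparison with the points of $C\times\{0\}$ gives $\|v\|\le d_C(y)+3\delta$, and hence (a). If $t<1$, the derivative of (2.2) with respect to $t$ is nonnegative at the minimizer. That is, $\langle Jv,h\rangle\ge\delta^2(a-t)\ge\delta^2$. ∎

The next result contains Theorem 2.4 of [9], which is the case $\xi=(\zeta,0)\ne0$.

THEOREM 2.4. *Let $V:X\to\mathbf R\cup\{\pm\infty\}$ be lower semicontinuous and finite at $x$, let $E=\operatorname{epi}V$, and let $\xi\in PN_E(x,V(x))$. Then $\xi$ is the norm limit of functionals $(\zeta_i,-\epsilon_i)\in PN_E(x_i,V(x_i))$ with $\epsilon_i>0$ and $(x_i,V(x_i))\to(x,V(x))$.*

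PROOF. Translate so that $x=0$ and $V(0)=0$. Halving the vector in Definition 2.1, write $\xi=\lambda Ju$ with $\lambda>0$ and $d_E(2u)=2\|u\|$. Apply Lemma 2.3 to $E$ and $u$, with $h=-e$ and $\delta=1/i$. We obtain $y_i\to u$, $t_i\in[0,1]$, $p_i=(x_i,r_i)\in E$ and $v_i$, with $\limsup\|v_i\|\le\|u\|$.

Since $E$ is an epigraph, it contains $p_i+t_ie=y_i-v_i$. Therefore
$$2\|u\|=d_E(2u)\le\|2u-y_i+v_i\|\le\|u+v_i\|+1/i,$$
and (2.1) gives $v_i\to u$. Consequently $(x_i,r_i+t_i)=y_i-v_i\to0$. Lower semicontinuity gives $\liminf r_i\ge\liminf V(x_i)\ge0$. As $t_i\ge0$, both $t_i$ and $r_i$ tend to $0$.

Put $(\zeta_i,-\epsilon_i)=\lambda Jv_i\in PN_E(p_i)$. These functionals converge to $\xi$ because $J$ is continuous. For large $i$ we have $t_i<1$, so part (b) of the lemma gives $\epsilon_i=\lambda\langle Jv_i,-e\rangle>0$. The last coordinate of $v_i$ is then negative. This forces $r_i=V(x_i)$, since otherwise lowering $p_i$ slightly would give a point of $E$ nearer to $p_i+v_i$. ∎

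REMARK. In finite dimensions (2.2) has a minimizer for every $(y,a)$. One may then take $y=u$ and omit Lau's theorem.

DEFINITION 2.5. *Let $V$ be lower semicontinuous and finite at $x$. A proximal subgradient of $V$ at $x$ is a functional $\zeta\in X^*$ with $(\zeta,-1)\in PN_{\operatorname{epi}V}(x,V(x))$. Consider all sequences of proximal subgradients $\zeta_i$ at points $x_i$ with $(x_i,V(x_i))\to(x,V(x))$. Their weak\* limits form the set $\hat\partial V(x)$. The weak\* limits of the scaled sequences $\epsilon_i\zeta_i$, where $\epsilon_i\to0^+$, form the set $\hat\partial^\infty V(x)$.*

THEOREM 2.6 (proximal subgradient formula [9]). *Let $X$ be a reflexive Banach space whose norm is locally uniformly convex and Fréchet differentiable away from $0$. If $V:X\to\mathbf R\cup\{\pm\infty\}$ is lower semicontinuous and finite at $x$, then*
$$\partial V(x)=\overline{\mathrm{co}}\,[\hat\partial V(x)+\hat\partial^\infty V(x)].$$
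*If in addition $\mathrm{co}\,\hat N_{\operatorname{epi}V}(x,V(x))$ is closed, then*
$$\partial V(x)=\mathrm{co}\,[\hat\partial V(x)+\hat\partial^\infty V(x)],\qquad\partial^\infty V(x)=\mathrm{co}\,\hat\partial^\infty V(x).$$

PROOF. Write $E=\operatorname{epi}V$, $K=\hat N_E(x,V(x))$, $A=\hat\partial V(x)$ and $D=\hat\partial^\infty V(x)$.

An element of $K$ is a weak* limit of functionals $\xi_i\in PN_E(x_i,r_i)$, where $(x_i,r_i)\to(x,V(x))$ in $E$. Since $V(x_i)\le r_i$, lower semicontinuity gives $V(x_i)\to V(x)$, and we may assume each $V(x_i)$ is finite. Moving a point downward cannot decrease its distance from $E$, so $\xi_i\in PN_E(x_i,V(x_i))$ as well.

By Theorem 2.4 we can move $\xi_i$ and its base point by less than $1/i$ so that $\xi_i=\epsilon_i(\zeta_i,-1)$, with $\epsilon_i>0$ and $\zeta_i$ a proximal subgradient. This does not change the limit. According as $\lim\epsilon_i$ is positive or zero, the limit lies in the first or second set on the right of
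$$K=\{\epsilon(\zeta,-1):\epsilon>0,\ \zeta\in A\}\cup(D\times\{0\}).\tag{2.3}$$
The reverse inclusion is immediate from the definitions, so (2.3) holds.

Since $K$ is a cone containing $0$, so is $D$, and $\mathrm{co}\,K$ consists of the finite sums of elements of $K$. Reading off the last coordinate of such a sum, and using $\mathrm{co}\,A+\mathrm{co}\,D=\mathrm{co}(A+D)$, we find
$$(\zeta,-1)\in\mathrm{co}\,K\iff\zeta\in\mathrm{co}(A+D),\qquad(\zeta,0)\in\mathrm{co}\,K\iff\zeta\in\mathrm{co}\,D.\tag{2.4}$$

By Theorem 2.2, $N_E(x,V(x))=\overline{\mathrm{co}}\,K$. Thus (1.1) and (2.4) give the two assertions for closed $\mathrm{co}\,K$. In general they give $\overline{\mathrm{co}}(A+D)\subset\partial V(x)$. Conversely, if $\zeta\in\partial V(x)$, then $(\zeta,-1)$ is a norm limit of points $(\eta_i,-\epsilon_i)\in\mathrm{co}\,K$. For large $i$, (2.4) places $\eta_i/\epsilon_i$ in $\mathrm{co}(A+D)$, and $\eta_i/\epsilon_i\to\zeta$. ∎

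REMARK. As in [9], it suffices that $\operatorname{epi}V$ be locally closed near $(x,V(x))$. Replacing the epigraph by its closure then leaves the distance function unchanged, and alters neither the epigraph nor the graph near that point.

A reader who takes the proximal normal formula as known may stop here. For completeness we derive it from Lemma 2.3.

PROOF OF THEOREM 2.2. By the bipolar theorem, it suffices to show that $h\in T_C(c)$ if and only if $\langle\zeta,h\rangle\le0$ for all $\zeta\in\hat N_C(c)$.

Let $h\in T_C(c)$ and $0\ne\zeta\in\hat N_C(c)$. Write $\zeta=w^*\text{-}\lim\mu_i\nabla n(v_i)$, where $v_i\ne0$, $c_i\in\pi_C(c_i+v_i)$ and $c_i\to c$. The numbers $\mu_i>0$ are bounded, by the uniform boundedness principle. The triangle inequality gives $d_C(c_i+\tau h)\ge\|v_i\|-\|v_i-\tau h\|$. Hence, for a sufficiently small $\tau_i\in(0,1/i)$,
$$\langle\nabla n(v_i),h\rangle\le d_C(c_i+\tau_ih)/\tau_i+1/i.$$
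The right side tends to $0$, so $\langle\zeta,h\rangle\le0$.

Now let $h\notin T_C(c)$. There are $\alpha>0$, $c_i\to c$ in $C$ and $\tau_i\to0^+$ with $d_C(c_i+\tau_ih)>5\alpha\tau_i$. Apply Lemma 2.3 at $u=c_i$, with direction $\tau_ih$ and $\delta=\alpha\tau_i$. Part (a) gives $\|v_i\|\le4\alpha\tau_i$ and $p_i\to c$. It also excludes $t_i=1$, which would imply
$$d_C(c_i+\tau_ih)\le\|c_i-y_i\|+\|v_i\|<5\alpha\tau_i.$$
Thus (b) applies, and $\zeta_i=Jv_i/\tau_i\in PN_C(p_i)$ satisfies $\|\zeta_i\|_*\le4\alpha$ and $\langle\zeta_i,h\rangle\ge\alpha^2$. By reflexivity a subsequence converges weak* to some $\zeta\in\hat N_C(c)$, and $\langle\zeta,h\rangle\ge\alpha^2>0$. ∎
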